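# Carving with an estimated covariance: model-free inference throughout the rare regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a two-stage study, pilot samples decide which parameters are reported, and fresh samples are collected afterwards. Carving draws inference from both stages through a Gaussian pivot that conditions on the selection. Let $a$ be the distance, in standard errors, from the true mean to the selection region. Panigrahi proved that the pivot is asymptotically valid for sub-Gaussian data with known covariance when $a=o(n^{1/6})$, and asked whether the covariance may be estimated.

We show that it may, and that a well-chosen estimate does better than the true covariance. Our estimate averages the covariances of the second-stage sample along an exponential tilt that carries its mean to the pilot mean. With this matrix, and for sub-exponential data, the same pivot is within $C(1+a)/\sqrt n$ of the uniform law in Wasserstein distance. Carving is therefore valid for all $a=o(n^{1/2})$. No consistent covariance estimate extends this range, even for Gaussian data. The result also covers screening by $t$-statistics and the elastic net with random design.

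## 1. Introduction

An investigator who screens many effects in a pilot study will often follow up the promising ones with new samples. Intervals that pool both stages and ignore the screening are biased. Intervals that use only the new samples waste what the pilot still has to say. Carving, introduced by Fithian et al. (2014), pools the stages and conditions on the outcome of the screening. For Gaussian data with known covariance, the construction of Lee et al. (2016) then gives an exact pivot. Neufeld et al. (2026) review this literature.

Outside the Gaussian model one needs a central limit theorem (CLT) that survives conditioning on an unlikely event. Tian and Taylor (2018) and Markovic and Taylor (2016) obtain one when heavy-tailed noise is added before selection, or when the selection probability stays away from zero. The Gaussian-noise methods of Rasines and Young (2023) and Perry et al. (2026) also restrict this probability. Bakshi et al. (2026) avoid such restrictions by selecting through an exponential mechanism. In a two-stage study, however, the randomness comes from the split and cannot be designed.

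The closest work to ours is Panigrahi (2019), published in revised form as Panigrahi (2023). We use the numbering of the 2019 version. It calls a selection rare when the mean lies $a_n$ standard errors from the selection region, with $a_n\to\infty$ and $a_n=o(n^{1/2})$. Its main results, Theorems 10 and 11, validate carving in the part $a_n=o(n^{1/6})$ of this regime, for sub-Gaussian data with known covariance. Its Section 6 poses the problem of an estimated covariance. We solve that problem and cover the whole rare regime.

### 1.1. Carving: selection regions

Let $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ be i.i.d. with mean $\beta$ and nonsingular covariance $\Sigma$. The first $n_1$ observations form the pilot, with average $\bar\zeta_{(1)}$. The other $n_2=n-n_1$ have average $\bar\zeta_{(2)}$. Put $p=\sqrt{n_1/n}$, $q=\sqrt{n_2/n}$ and
$$X=\sqrt{n_1}\,\bar\zeta_{(1)},\qquad Y=\sqrt{n_2}\,\bar\zeta_{(2)},\qquad Z=pX+qY .$$
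We condition on $X\in K$, where $K$ is a nonempty convex Borel set. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the conditional law and expectation.

In the canonical example one reports the set $E$ of coordinates with $X^{(j)}>\lambda^{(j)}$, so $K$ is an orthant. Panigrahi (2019) also conditions on the dropped statistics, which gives
$$K=\{x:\ x^{(E)}>\lambda^{(E)},\ x^{(-E)}=r\}.\tag{1.1}$$
To include both cases, let $\nu$ be Lebesgue measure on the affine hull of $K$. When $K$ has empty interior, our assumptions will give $X$ a continuous density $f_X$. Under $\tilde{\mathbb P}$ the law of $X$ is then proportional to $f_X1_K\,d\nu$, and the data have their usual conditional law given $X$.

### 1.2. A carved pivot

The target is $\eta^T\beta$, with $\eta\ne0$. For a positive definite matrix $S$, write $|x|_S^2=x^TS^{-1}x$. For a hypothesized value $b$, define
$$F_S(z)=\int_K e^{-|x-pz|_S^2/(2q^2)}\,\nu(dx),\qquad \ell_b(t)=e^{-t(\eta^TZ-\sqrt n\,b)-t^2\eta^TS\eta/2}\,F_S(Z+tS\eta),$$
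$$\mathcal P(S;b)=\int_0^\infty\ell_b(t)\,dt\Big/\int_{-\infty}^\infty\ell_b(t)\,dt.\tag{1.2}$$
We write $\mathcal P(S)$ when $b=\eta^T\beta$. The pivot is set to $1/2$ whenever $S$ is singular or an ingredient is undefined.

With $S=\Sigma$, $\eta=e_j$ and the region (1.1), this is the pivot in Proposition 1 of Panigrahi (2019). It is exactly uniform for Gaussian data. Since (1.2) increases in $b$, inverting it gives confidence intervals.

### 1.3. Asymptotic validity of carved inference

We measure the rarity of selection by
$$a=\inf_{x\in K}|x-\sqrt{n_1}\beta|_\Sigma,\qquad \delta=\frac{1+a}{\sqrt n}.$$
For the region (1.1), $a=O(a_n)$ when $r$ is within $O(a_n)$ of its mean. We measure the error of a pivot by the Wasserstein distance
$$\mathcal W(\mathcal P)=\sup_{H\ 1\text{-Lipschitz}}\Big|\tilde{\mathbb E}H(\mathcal P)-\int_0^1H(s)\,ds\Big| .$$
The distribution function of $\mathcal P$ is everywhere within $\sqrt{2\mathcal W}$ of the uniform one. Thus $\mathcal W\to0$ gives asymptotically exact conditional coverage.

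**Question 1.** Is there an estimate $S$ of $\Sigma$ such that $\mathcal W(\mathcal P(S))\to0$, uniformly over a nonparametric family, whenever $a=o(n^{1/2})$?

### 1.4. Contributions

Let $\hat\Lambda(\vartheta)=\log\big(n_2^{-1}\sum_{i>n_1}e^{\vartheta^T\zeta_i}\big)$, and define $\hat\theta$ and $\hat\Sigma$ by
$$\nabla\hat\Lambda(\hat\theta)=\bar\zeta_{(1)},\qquad \hat\Sigma=\int_0^1\nabla^2\hat\Lambda(s\hat\theta)\,ds.\tag{1.3}$$
Set $\hat\Sigma=0$ if the equation has no unique solution. This estimate has no tuning parameter and uses the pilot only through its mean.

Our main result, Theorem 4, states that $\mathcal W(\mathcal P(\hat\Sigma))\le C\delta$. The table compares the choices of matrix for $d\ge2$.

| Matrix in the pivot | Range of validity | Source |
|---|---|---|
| Known $\Sigma$ | $a=o(n^{1/6})$ | Panigrahi (2019) |
| Stage-wise sample covariances, unequal weights | $a=o(n^{1/4})$, sharp | Theorem 3 |
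| Stage-wise sample covariances, equal weights | $a=o(n^{1/3})$, sharp | Theorem 3 |
| $\hat\Sigma$ | $a=o(n^{1/2})$, sharp | Theorems 4 and 5 |

The explanation is as follows. Selection tilts the pilot distribution by some vector $\theta$. Its mean then moves by $\Sigma_*\theta$, where $\Sigma_*$ is the average covariance along the tilt. The Gaussian pivot corrects for a move of $S\theta$. So the matrix to estimate is $\Sigma_*$ rather than $\Sigma$.

Several ingredients are classical:

- Dominating points are due to Ney (1983); see Einmahl and Kuelbs (2004) for moderate deviations.
- The tilted description of a conditioned sample goes back to Csiszár (1984) and Diaconis and Freedman (1988).
- Lemma 2 follows the Fourier methods of Stone (1965) and Bhattacharya and Ranga Rao (1976).
- Tilting a sample to a prescribed mean appears in Efron (1981) and Hainmueller (2012).
- Averaged Hessians are familiar from quasi-Newton methods (Dennis and Moré, 1977).

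To our knowledge, the use of (1.3) in a selective pivot, and the resulting ranges of validity, are new.

## 2. The conditional law under rare selection

### 2.1. Assumptions and a dominating point

The pivot, the distance $a$ and our covariance estimates respect affine changes of coordinates. We therefore state assumptions and proofs in coordinates where
$$\beta=0,\qquad\Sigma=I,\qquad|\eta|=1 .$$
Fix $M\ge2$. We always assume

**(A0)** $\min(n_1,n_2)\ge n/M$ and $\mathbb E\,e^{|\zeta_1|/M}\le2$,

together with one of the following conditions.

**(A1)** For each $x$ in the closure $\bar K$, the set $K\cap B(x,1)$ contains a ball of radius $1/M$.

**(A2)** $\zeta_1$ has a density bounded by $M$.

Balls are open. Condition (A1) allows discrete data. For a suitable $M$, it holds for all translates of a given convex cone with nonempty interior. Condition (A2) allows every convex $K$, including (1.1).

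The positive constants $c,C$ depend only on $d$ and $M$. **We assume throughout that $\delta\le c$ for a small enough $c$**, except in Theorem 5. The bounds are non-asymptotic, so the distribution and the region may change with $n$.

Let $\Lambda(\vartheta)=\log\mathbb E e^{\vartheta^T\zeta_1}$. Under $\mathbb P_\vartheta$, the pilot observations are i.i.d. with density $e^{\vartheta^T\zeta-\Lambda(\vartheta)}$ relative to their original law. By (A0) there is $r_0\le1/(8M)$, depending only on $d$ and $M$, with the following properties. For $|\vartheta|\le r_0$, each moment under $\mathbb P_\vartheta$ and each derivative of $\Lambda$ is uniformly bounded, and
$$\|\nabla^2\Lambda(\vartheta)-I\|\le\min(1/4,\,C|\vartheta|).\tag{2.1}$$

**Lemma 1.** There is $\theta$ with $|\theta|\le r_0/2$ such that $u=\sqrt{n_1}\,\theta$ and $x^*=\sqrt{n_1}\,\nabla\Lambda(\theta)$ satisfy
$$|u|\le Ca,\qquad x^*\in\bar K,\qquad u^T(x-x^*)\ge0\quad\text{for all }x\in K .$$
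The matrix $\Sigma_*=\int_0^1\nabla^2\Lambda(s\theta)\,ds$ satisfies $\Sigma_*u=x^*$ and $\|\Sigma_*-I\|\le C\delta$.

The later proofs use only these properties of $\theta$.

### 2.2. A local approximation

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and put $w(x)=(1+|x|)^{-d-5}$ and $\epsilon=n_1^{-1/2}$.

**Lemma 2.** There is a random vector $V$, independent of the data, whose law depends only on $d,M$ and has all moments, such that the following holds. Let $|\vartheta|\le r_0$, $m\ge C$, and $U_m=m^{-1/2}\sum_{i\le m}(\zeta_i-\nabla\Lambda(\vartheta))$, with the $\zeta_i$ drawn from the tilted law. Then $U_m+V/\sqrt m$ has a continuous density $f$ with
$$|f-\phi|\le C(m^{-1/2}+|\vartheta|)\,w .$$
Under (A2), the same is true of $U_m$ itself. In either case,
$$\mathbb P_\vartheta(|U_m-x|<m^{-1/2})\le Cm^{-d/2}w(x).\tag{2.2}$$

We now center at $x^*$, and translate $\nu$ accordingly. Put
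$$U=X-x^*,\qquad K_0=K-x^*,\qquad g(x)=e^{-u^Tx}1_{K_0}(x),\qquad J=\int_{|x|\le1}g\,d\nu>0 .$$
Let $\operatorname{osc}_s(x)=\sup_{B(x,s)}g-\inf_{B(x,s)}g$. The mass $J$ can be very small, so errors must be bounded relative to it.

**Lemma 3.** We have $\int g\phi\,d\nu\ge cJ$ and $\int g(x)(1+|x|)^{-d-1}\nu(dx)\le CJ$. Under (A1), also $J\ge c(1+a)^{-d}$ and
$$\int\operatorname{osc}_{k\epsilon}(x)\,(1+|x|)^{-d-1}dx\le Ck^d\delta J\qquad\text{for all }k\ge1 .$$

Let $\gamma$ be the probability measure proportional to $g\phi\,d\nu$.

**Theorem 1.** The law $\tilde{\mathbb P}$ is well defined, and the following hold.

(i) $|\tilde{\mathbb E}h(U)-\int h\,d\gamma|\le C\delta$ for every 1-Lipschitz $h$ with $|h|\le1$.

(ii) $\tilde{\mathbb E}|U|^4\le C$.

(iii) $\tilde{\mathbb E}T\le C(\mathbb E_\theta T^2)^{1/2}$ for every $T\ge0$ that depends on at most $\lceil n_1/2\rceil$ fixed pilot observations.

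Part (iii) transfers the consistency of sample averages to the conditional law with no loss in rate.

**Remark 1.** Under (A1), $a=o(n^{1/2})$ holds exactly when the selection probability is $e^{-o(n)}$. One direction is (A.4) in the Appendix. The other is Bernstein's inequality, which under (A0) gives
$$\mathbb P(|\bar\zeta_{(1)}|\ge s)\le Ce^{-cn\min(s,s^2)}.\tag{2.3}$$

## 3. Weak convergence with a plug-in covariance

### 3.1. Stability of the pivot

Put $z=pU+qY$ and $v=S^{-1}(\Sigma_*-S)u$.

**Lemma 4.** $\mathcal P(S;b)$ is the probability of $\{t>0\}$ under the law on $(K-x^*)\times\mathbb R$ whose density with respect to $\nu(dx)\,dt$ is proportional to
$$\exp\Big\{-(u+v)^Tx-\tfrac12|x|_S^2-\tfrac1{2q^2}|z+tS\eta-px|_S^2+\sqrt n\,bt\Big\}.\tag{3.1}$$
This identity is algebraic, and remains true if $K$ and $\eta$ are replaced by any other region and direction.

Write $y=(x,t)$. Let $\Gamma(A,l,\kappa)$ be the probability of $\{t>0\}$ under the law on $K_0\times\mathbb R$ with density proportional to $\exp(-\kappa u^Tx-l^Ty-y^TAy/2)$.

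**Lemma 5.** If $A,A'\succeq c_0I$ with $c_0>0$, and $\kappa\in[1/2,2]$, then
$$|\Gamma(A',l',\kappa)-\Gamma(A,l,1)|\le C'\big\{|l'-l|+(1+|l|^2)(\|A'-A\|+|\kappa-1|)\big\},$$
where $C'$ depends only on $d$ and $c_0$.

This bound does not depend on the size of $u$ or the shape of $K_0$. With Theorem 1, it reduces validity to one property of the plug-in matrix.

**Theorem 2.** Let $S$ be any positive semidefinite function of the data, and let
$$D=\min\{1,\ \|S-I\|+|(S-\Sigma_*)u|\}.$$
Then $\mathcal W(\mathcal P(S))\le C\{\delta+(\tilde{\mathbb E}D^2)^{1/2}\}$. If $d=1$, this also holds with $D=\min\{1,|S-1|\}$.

### 3.2. Sample covariances in sequence and multivariate models

Let $S_{(1)}$ and $S_{(2)}$ be the sample covariances of the two stages, with divisors $n_1$ and $n_2$. For $\omega\in[0,1]$, put $S_\omega=\omega S_{(1)}+(1-\omega)S_{(2)}$. Screening in a sequence model with independent coordinates reduces to $d=1$.

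**Theorem 3.** (a) If $d=1$, then $\mathcal W(\mathcal P(S_\omega))\le C\delta$.

(b) For every $d$,
$$\mathcal W(\mathcal P(S_\omega))\le C\Big\{\frac{1+a}{\sqrt n}+\Big|\omega-\frac12\Big|\frac{a^2}{\sqrt n}+\frac{a^3}{n}\Big\}.$$

(c) Let $d=2$ and $n_1=n_2$, and fix $\omega$. Let $a=n_1^{1/4}$ if $\omega\ne1/2$, and $a=n_1^{1/3}$ if $\omega=1/2$. There is a fixed bounded distribution, and there are half-planes $K$ at distance $a$, for which $\mathcal P(S_\omega)$ has a non-uniform limit.

**Remark 2.** Equal weights are best whatever the ratio of the stage sizes, because they give the trapezoidal rule for $\Sigma_*$. The proof applies unchanged to the true $\Sigma$, which behaves like $\omega=0$. Hence knowing $\Sigma$ and using it does not cover the rare regime when $d\ge2$.

## 4. A carved CLT

The estimate (1.3) targets $\Sigma_*$ directly, without a quadrature error.

**Lemma 6.** $\tilde{\mathbb E}\min\{1,\|\hat\Sigma-\Sigma_*\|^2\}\le C/n$.

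We can now answer Question 1.

**Theorem 4.** Assume (A0) and one of (A1), (A2). There are $c,C>0$, depending only on $d$ and $M$, such that whenever $1+a\le c\sqrt n$,
$$\mathcal W(\mathcal P(\hat\Sigma))\le C\,\frac{1+a}{\sqrt n}.$$
In particular, the carved intervals have asymptotically exact conditional coverage whenever $a=o(n^{1/2})$.

For Gaussian data $\Sigma_*=\Sigma$, and the proof gives $\tilde{\mathbb E}|\mathcal P(\hat\Sigma)-\mathcal P(\Sigma)|\le C\delta$. The estimated pivot then agrees asymptotically with the exact one.

The next result shows that the range in Theorem 4 is the largest possible.

**Theorem 5.** Let $d=2$, $\eta=e_1$, $n_1=n_2$ and $K=\{x^{(2)}\ge\tau\sqrt{n_1}\}$, for any fixed $\tau>0$. Let $\mathbb P^0$ be the model $N(0,I)$. There are Gaussian models $\mathbb P^1_n$, whose means and covariances are within $O(n^{-1/2})$ of those of $\mathbb P^0$, with the following property. Both models have $a=\tau\sqrt{n_1}$. If a statistic $S_n$ tends to $I$ in $\tilde{\mathbb P}^0$-probability, then $\mathcal P(S_n)$ is not asymptotically uniform under both $\tilde{\mathbb P}^0$ and $\tilde{\mathbb P}^1_n$.

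Here $S_n$ may depend on the data and on $K$, but not on the tested value $b$. By Lemma 6, the theorem applies to $\hat\Sigma$ when $\tau$ is small.

When $\Sigma$ is unknown, the selection itself is usually nonlinear in the pilot mean. Suppose that the selection event is
$$\sqrt{n_1}\,\Psi(\bar\zeta_{(1)})\in K',$$
where $\Psi:\mathbb R^d\to\mathbb R^k$ is Borel, $k\le d$, and $K'$ is convex. Let the target be $\psi(\beta)$. In standardized coordinates we assume:

**(A3)** $K'$ satisfies (A1) in $\mathbb R^k$. On $B(0,1/M)$, the maps $\Psi$ and $\psi$ are $C^2$, with first and second derivatives bounded by $M$. The $k$ singular values of $\nabla\Psi(0)$, and $|\nabla\psi(0)|$, are at least $1/M$.

To test a value $\psi_0$, we linearize the selection at the pilot mean and the target at the second-stage mean. That is, we use (1.2) with $S=\hat\Sigma$ and
$$\hat K=\{x:\sqrt{n_1}\,\Psi(\bar\zeta_{(1)})+\nabla\Psi(\bar\zeta_{(1)})(x-X)\in K'\},$$
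$$\hat\eta=\nabla\psi(\bar\zeta_{(2)}),\qquad \hat b=\psi_0-\psi(\bar\zeta_{(2)})+\hat\eta^T\bar\zeta_{(2)}.$$
Let $\hat{\mathcal P}$ be this pivot at $\psi_0=\psi(\beta)$.

**Theorem 6.** Assume (A0) and (A3), and let $a$ be the Euclidean distance from $\sqrt{n_1}\Psi(\beta)$ to $K'$. If $1+a\le c\sqrt n$, then, conditionally on the selection event, $\mathcal W(\hat{\mathcal P})\le C(1+a)/\sqrt n$.

By (2.3), this gives asymptotic validity for every such event of probability $e^{-o(n)}$.

**Example 4.1. Screening by $t$-statistics.** Observe $y_i\in\mathbb R^k$, and let $\zeta_i$ list the coordinates of $y_i$ and their squares. Put $\Psi_j(m)=m_j/(m_{k+j}-m_j^2)^{1/2}$. Then $\sqrt{n_1}\Psi(\bar\zeta_{(1)})$ is the vector of pilot $t$-statistics. Thresholding them gives an orthant, and keeping the $|E|$ largest gives a convex cone with nonempty interior. Theorem 6 applies to each selected mean if the $y_i$ are uniformly sub-Gaussian with bounded means, and the eigenvalues of $\operatorname{Cov}(\zeta_1)$ stay away from zero.

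**Example 4.2. The elastic net with random design.** Let $\hat Q$ and $\hat h$ be the pilot averages of $x_ix_i^T$ and $x_iy_i$. Select variables by minimizing
$$\tfrac12\alpha^T\hat Q\alpha-\hat h^T\alpha+n_1^{-1/2}\big(\lambda\|\alpha\|_1+\tfrac{\lambda'}2|\alpha|^2\big),\qquad 1\le\lambda\le\sqrt{n_1},\quad 0<\lambda'\le\sqrt{n_1}.$$
For an active set $E$ with signs $s$, put
$$\alpha_E=\big(\hat Q_{EE}+\lambda'I/\sqrt{n_1}\big)^{-1}\big(\hat h_E-\lambda s/\sqrt{n_1}\big),\qquad \Psi=\big(\alpha_E,\ \hat h_{-E}-\hat Q_{-E,E}\,\alpha_E\big).$$
By the KKT conditions, $(E,s)$ is selected exactly when $\sqrt{n_1}\Psi$ lies in the product of the open orthant with signs $s$ and a cube with sides $[-\lambda,\lambda]$. The derivative of $\Psi$ in $\hat h$ is block triangular and invertible.

Let $\zeta_i$ list the distinct entries of $x_ix_i^T$ and $x_iy_i$. Suppose that $(x_i,y_i)$ is uniformly sub-Gaussian with bounded mean, and that the eigenvalues of $\mathbb E x_1x_1^T$ and $\operatorname{Cov}(\zeta_1)$ stay away from zero. Then Theorem 6 applies to each coefficient of the best linear predictor in the selected model. This is the setting of Example 5.3 in Panigrahi (2019), with the linearization error now accounted for.

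## 5. Concluding perspectives and future directions

Under rare selection, the covariance in a carved pivot does two jobs. It sets the scale of the noise, and it determines the correction for selection bias. The second job calls for the average covariance along the tilt. Estimating that matrix makes the Gaussian pivot valid up to the large-deviation scale, where every consistent plug-in can fail.

Our constants depend on the dimension, the two stages have comparable sizes, and the regions are convex or smooth preimages of convex sets. Relaxing these conditions is left open. We prove that the ranges of $a$ are sharp, but we do not claim that the resulting coverage error $O(\sqrt\delta)$ is optimal.

## Appendix

### A. Proofs in Section 2

**Proof of Lemma 1.** Let $\mathcal I(y)=\max_{|\vartheta|\le r_0}\{\vartheta^Ty-\Lambda(\vartheta)\}$. The maximizer $\vartheta(y)$ is unique, so $\mathcal I$ is convex and differentiable, with gradient $\vartheta(y)$. It tends to infinity with $|y|$. By (2.1), the objective is $\frac34$-strongly concave and vanishes at $\vartheta=0$. Hence
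$$\tfrac38|\vartheta(y)|^2\le\mathcal I(y)\le\tfrac23|y|^2.\tag{A.1}$$

Let $y^*$ minimize $\mathcal I$ over $\bar K/\sqrt{n_1}$, and put $\theta=\vartheta(y^*)$. Then $n_1\mathcal I(y^*)\le\frac23a^2$, so $|u|\le\frac43a$ and $|\theta|\le r_0/2$. The maximizer is therefore interior, and $\nabla\Lambda(\theta)=y^*$. The first-order condition at $y^*$ gives $u^T(x-x^*)\ge0$ on $K$. Finally, $\Sigma_*\theta=\nabla\Lambda(\theta)-\nabla\Lambda(0)=y^*$, and (2.1) bounds $\Sigma_*-I$. ∎

For later use, the likelihood ratio of the pilot sample is
$$d\mathbb P/d\mathbb P_\theta=e^{-n_1\mathcal I(y^*)}\,e^{-u^TU}.\tag{A.2}$$

**Proof of Lemma 2.** Let $\varphi$ be the characteristic function of $\zeta_1-\nabla\Lambda(\vartheta)$ under $\mathbb P_\vartheta$, and put $\rho=m^{-1/2}+|\vartheta|$. By (2.1) and the moment bounds, there is a constant $t_0>0$ such that
$$|\varphi(t)-1|\le\tfrac12,\qquad \big|\log\varphi(t)+|t|^2/2\big|\le|t|^2/4\qquad(|t|\le t_0).$$
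Let $V$ have density proportional to the squared modulus of the Fourier transform of a nonzero smooth function supported in $B(0,t_0/2)$. Then $V$ has all moments, and its characteristic function $\varphi_V$ is smooth and supported in $B(0,t_0)$.

Below, derivatives have orders $0,\dots,d+5$. On $|t|\le t_0\sqrt m$, the function $h(t)=m\log\varphi(t/\sqrt m)+|t|^2/2$ satisfies $|h|\le|t|^2/4$. By Taylor's theorem, its derivatives are at most $C\rho(1+|t|)^3$. So the derivatives of
$$\varphi(t/\sqrt m)^m-e^{-|t|^2/2}=e^{-|t|^2/2}(e^{h(t)}-1)$$
are at most $C\rho e^{-|t|^2/8}$ on that ball. This remains true when the first term is multiplied by $\varphi_V(t/\sqrt m)$, because the derivatives of $\varphi_V(t/\sqrt m)-1$ are at most $Cm^{-1/2}(1+|t|)$.

Outside the ball, the product vanishes, and the derivatives of the Gaussian term have integral at most $Ce^{-cm}$. Thus each derivative of the difference of the characteristic functions has $L^1$ norm at most $C\rho$. Fourier inversion gives $|f-\phi|\le C\rho w$.

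For (2.2), choose $R$ with $\mathbb P(|V|\le R)\ge1/2$. The probability in (2.2) is at most twice the integral of $f\le Cw$ over $B(x,(1+R)/\sqrt m)$.

Under (A2), the tilted density has squared $L^2$ norm at most $M\,\mathbb Ee^{2\vartheta^T\zeta_1}\le2M$, since $\Lambda\ge0$. Hence $\int|\varphi|^2\le C$. For $|t|\ge t_0$, write $|\varphi(t)|=\mathbb E_\vartheta\cos(t^T\zeta_1-\alpha)$ with a suitable phase $\alpha$. Choose $R'$ with $\mathbb P_\vartheta(|\zeta_1|>R')\le1/4$. The set
$$\{x:|x|\le R',\ \cos(t^Tx-\alpha)>1-s\}$$
has volume at most $C\sqrt s$. By Cauchy–Schwarz, its probability is at most $1/4$ for a small constant $s$. So $|\varphi(t)|\le1-s/2$.

The derivatives of $\varphi(t/\sqrt m)^m$ are at most $Cm^{d+5}|\varphi(t/\sqrt m)|^{m-d-5}$. Their integrals over $|t|\ge t_0\sqrt m$ are therefore at most $Ce^{-cm}$, and the inversion argument works without $V$. ∎

**Proof of Lemma 3.** The function $g$ is log-concave, $0\le g\le1$, and $0\in\bar K_0$. For $R\ge1$ and $x$ in the relative interior of $K_0$, it follows that $g(x/R)\ge g(x)$. Hence
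$$\int_{|x|\le R}g\,d\nu\le R^dJ .$$
Summing over dyadic shells gives the upper bound in the first assertion. The lower bound holds because $\phi\ge c$ on the unit ball.

Assume (A1), and put $\varrho=1/\{M(1+|u|)\}$. Take the ball that (A1) provides at $x^*$, and shrink it towards $x^*$ by the factor $1+|u|$. This gives a ball $B(y_0,\varrho)\subset K_0\cap B(0,1)$ on which $g\ge e^{-1}$. Thus $J\ge c\varrho^d$.

For $\sigma\in(0,1)$, let $T_\sigma x=(1-\sigma)x+\sigma y_0$. This map sends $\{|x|\le R\}$ into itself and has Jacobian $(1-\sigma)^d$. If $|h'-(1-\sigma)h|<\sigma\varrho$, then $T_\sigma x+h'=(1-\sigma)(x+h)+\sigma y'$ for some $y'\in B(y_0,\varrho)$. Log-concavity and $g\le1$ then give
$$g(T_\sigma x+h')\ge e^{-\sigma}g(x+h).$$

If $s\le\varrho/4$, take $\sigma=2s/\varrho$. Then $\sup_{B(x,s)}g\le e^\sigma\inf_{B(T_\sigma x,s)}g$, and integration gives
$$\int_{|x|\le R}\operatorname{osc}_s\le\{e^\sigma(1-\sigma)^{-d}-1\}\int_{|x|\le R}g\le C(s/\varrho)R^dJ .$$
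If $s>\varrho/4$, take $\sigma=s/(s+\varrho)$ and $h'=0$. Then $\sup_{B(x,s)}g\le e\,g(T_\sigma x)$, so the same integral is at most $C(s/\varrho)^dR^dJ$.

For $s=k\epsilon$ we have $s/\varrho\le Ck\delta$. Summing over dyadic shells finishes the proof. ∎

**Proof of Theorem 1.** Given $T$ as in (iii), write $U=U_T+\sqrt{m/n_1}\,U_m$. Here $U_T$ collects the centered observations on which $T$ depends, and $U_m$ is formed as in Lemma 2 from the other $m\ge n_1/3$. Put $\|T\|=(\mathbb E_\theta T^2)^{1/2}$. We have $w(x-y)\le w(x)(1+|y|)^{d+5}$, and $U_T$ has bounded moments under $\mathbb P_\theta$. So Cauchy–Schwarz gives
$$\mathbb E_\theta[T\,w(x-U_T)]\le C\|T\|\,w(x).$$

*Case (A2).* Let $f$ be the continuous density of $U$ under $\mathbb P_\theta$. By (A.2), the law of $U$ under $\tilde{\mathbb P}$ is proportional to $gf\,d\nu$. Lemma 2 gives $|f-\phi|\le C\delta w$. By Lemma 3, the normalizing constant lies between $cJ$ and $CJ$, and (i) and (ii) follow.

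The law of the pilot given $U$ is the same under $\mathbb P$ and $\mathbb P_\theta$. By Lemma 2 for $U_m$,
$$f(x)\,\mathbb E_\theta[T\mid U=x]\le C\,\mathbb E_\theta[T\,w(x-U_T)]\le C\|T\|w(x).$$
Integrating against $g\,d\nu$ proves (iii).

*Case (A1).* By (A.2), $\tilde{\mathbb P}$ has density proportional to $g(U)$ with respect to $\mathbb P_\theta$. Applying (2.2) to $U_m$ gives $\mathbb E_\theta[T;|U-x|<\epsilon]\le C\epsilon^d\|T\|w(x)$. Suppose that $0\le f(y)\le\bar f(x)$ whenever $|x-y|<\epsilon$. Bounding $f(U)$ by the average of $\bar f$ over $B(U,\epsilon)$ yields
$$\mathbb E_\theta[Tf(U)]\le C\|T\|\int\bar f\,w\,dx.\tag{A.3}$$

On the event $k-1\le|V|<k$,
$$|(gh)(U)-(gh)(U+\epsilon V)|\le\operatorname{osc}_{k\epsilon}(U)+k\epsilon\,g(U).$$
Use (A.3) with $T=1$ and $\bar f=\operatorname{osc}_{(k+1)\epsilon}+k\epsilon(g+\operatorname{osc}_\epsilon)$. By Lemma 3, the right side has expectation at most $Ck^d\delta J$. Now sum over $k$, using that $V$ is independent of $U$ and has all moments. Then apply Lemma 2 to $U+\epsilon V$. The result is
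$$\Big|\mathbb E_\theta(gh)(U)-\int gh\phi\Big|\le C\delta J .$$
Taking $h=1$ gives $\mathbb E_\theta g(U)\ge cJ$, and so
$$\mathbb P(X\in K)\ge cJe^{-n_1\mathcal I(y^*)}\ge c(1+a)^{-d}e^{-Ca^2}.\tag{A.4}$$
Taking ratios proves (i). For (ii), use (A.3) with $T=1$ and $\bar f=(g+\operatorname{osc}_\epsilon)(1+|x|)^4$. For (iii), use it with $\bar f=g+\operatorname{osc}_\epsilon$. In both cases Lemma 3 bounds the integral by $CJ$. ∎

### B. Proofs in Section 3

**Proof of Lemma 4.** Put $Z'=Z+tS\eta$. Up to a factor free of $t$, the exponential in $\ell_b(t)$ equals $\exp(-|Z'|_S^2/2+\sqrt n\,bt)$. Since $p^2+q^2=1$,
$$|Z'|_S^2+|x-pZ'|_S^2/q^2=|x|_S^2+|Z'-px|_S^2/q^2 .$$
Replace $x$ by $x^*+x$, and use $Z=px^*+z$ and $S^{-1}x^*=u+v$. ∎

**Proof of Lemma 5.** Let $\mathcal V(y)=\kappa u^Tx+l^Ty+y^TAy/2$, and let $\mu$ be the corresponding law. Since $0\in\bar K_0$, the integral
$$R^{\dim K_0+1}\int_{K_0\times\mathbb R}e^{-\mathcal V(Ry)}=\int_{RK_0\times\mathbb R}e^{-\mathcal V}$$
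is nondecreasing in $R$. Differentiating at $R=1$ gives $\mathbb E_\mu[\kappa u^Tx+l^Ty+y^TAy]\le d+1$. Because $u^Tx\ge0$ on $K_0$, we conclude that
$$\mathbb E_\mu\big[\,|u^Tx|+|y|^2\,\big]\le C'(1+|l|^2).\tag{B.1}$$

We also use the inequality of Brascamp and Lieb (1976). It states that a density on a Euclidean space, proportional to $e^{-c_0|y|^2/2}$ times a log-concave function, has covariance at most $c_0^{-1}I$.

Change the parameters along line segments: first $\kappa$, then $A$, then $l$. Along the three segments, the derivative of $\Gamma$ is minus the covariance of $1_{\{t>0\}}$ with
$$(\kappa-1)u^Tx,\qquad y^T(A'-A)y/2,\qquad (l'-l)^Ty,$$
respectively. Bound the first two by (B.1), and the third by the Brascamp–Lieb inequality. ∎

**Proof of Theorem 2.** Define $A_S$ and $l_z$ by
$$y^TA_Sy=|x|_S^2+|tS\eta-px|_S^2/q^2,\qquad l_z=(-pz,\ \eta^Tz)/q^2,$$
and put $G(z)=\Gamma(A_I,l_z,1)$. When $\|S-I\|\le1/4$, we have $A_S\succeq cI$ and $\|A_S-A_I\|\le C\|S-I\|$.

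We first show that $G(z)$ is nearly uniform. Let $U_0\sim\gamma$ and $N\sim N(0,I)$ be independent. The density of $z_0=pU_0+qN$ is proportional to
$$f_0(z)=\int g(x)\,e^{-|x|^2/2-|z-px|^2/(2q^2)}\,\nu(dx),$$
and $G(z)=\int_0^\infty f_0(z+t\eta)\,dt\big/\int_{\mathbb R}f_0(z+t\eta)\,dt$. So $G$ is the conditional survival function of $\eta^Tz_0$ given the projection of $z_0$ on $\eta^\perp$. Hence $G(z_0)$ is uniform.

By Lemma 5, $G$ is $C$-Lipschitz. A test function $H$ may be taken to satisfy $|H|\le1$ on $[0,1]$. Under $\tilde{\mathbb P}$, the vector $Y$ has its original law and is independent of $U$. Replace $Y$ by $N$, using Lemma 2 with $\vartheta=0$. Then replace $U$ by $U_0$, using Theorem 1(i). This gives
$$\mathcal W(G(z))\le C\delta.\tag{B.2}$$

If $D\le1/4$, Lemma 4 gives $\mathcal P(S)=\Gamma(A_S,l',1)$, where $l'=(v-pS^{-1}z/q^2,\ \eta^Tz/q^2)$. Here $|l'-l_z|\le C(1+|z|)D$, so Lemma 5 gives
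$$|\mathcal P(S)-G(z)|\le C(1+|z|^2)D.\tag{B.3}$$
This bound is trivial if $D>1/4$. By Theorem 1(ii), $\tilde{\mathbb E}|z|^4\le C$. Cauchy–Schwarz and (B.2) now prove the first claim.

If $d=1$ and $|S-1|\le1/4$, write $u+v=\kappa u$, where $\kappa=\Sigma_*/S\in[1/2,2]$. Then $|\kappa-1|\le C(|S-1|+\delta)$. Apply Lemma 5 with this $\kappa$, omitting $v$ from $l'$. This gives (B.3) with $|S-1|+\delta$ in place of $D$, which proves the second claim. ∎

**Proof of Theorem 3.** Put $\xi_i=\zeta_i-\nabla\Lambda(\theta)$. Then
$$S_{(1)}-\nabla^2\Lambda(\theta)=\frac1{n_1}\sum_{i\le n_1}\{\xi_i\xi_i^T-\nabla^2\Lambda(\theta)\}-\frac{UU^T}{n_1}.$$
Split the sum into two halves. Under $\mathbb P_\theta$, the norm of each half has fourth moment at most $Cn^2$. Theorem 1(ii) and (iii) therefore give $\tilde{\mathbb E}\|S_{(1)}-\nabla^2\Lambda(\theta)\|^2\le C/n$. The second stage is unaffected by selection. With $R(s)=\nabla^2\Lambda(s\theta)$, we obtain
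$$\tilde{\mathbb E}\|S_\omega-\omega R(1)-(1-\omega)R(0)\|^2\le C/n.\tag{B.4}$$
In particular $\tilde{\mathbb E}\|S_\omega-I\|^2\le C\delta^2$, and Theorem 2 gives (a).

Since $\|R'\|\le C|\theta|$ and $\|R''\|\le C|\theta|^2$, the trapezoidal rule gives
$$\|\omega R(1)+(1-\omega)R(0)-\Sigma_*\|\le C\big(|\omega-\tfrac12|\,|\theta|+|\theta|^2\big).$$
Multiply by $|u|\le Ca$, and combine with (B.4) and Theorem 2. This proves (b).

For (c), let $\xi,\xi'$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $L_2,L_3$ be the orthonormal polynomials of degrees 2 and 3 for this law. Take
$$\zeta=\big(\{L_2(\xi)+L_3(\xi)+\xi'\}/\sqrt3,\ \ \xi\big),\qquad\eta=e_1,\qquad K=\{x^{(2)}\ge a\}.$$
Then $\beta=0$ and $\Sigma=I$. The moments $m_3=\mathbb E\zeta^{(1)}\xi^2$ and $m_4=\mathbb E\zeta^{(1)}\xi^3$ are nonzero, and they equal the corresponding cumulants.

Lemma 1 forces $\theta=\tau e_2$ and $x^{*(2)}=a$, so $\tau\sim a/\sqrt{n_1}$. Put
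$$\chi(\tau)=\partial_1\Lambda(\tau e_2)=m_3\tau^2/2+m_4\tau^3/6+O(\tau^4).$$
By (B.4), the first coordinate of $(\Sigma_*-S_\omega)u$ is, up to $o_p(1)$,
$$\sqrt{n_1}\{\chi(\tau)-\omega\tau\chi'(\tau)\}=\sqrt{n_1}\big\{(\tfrac12-\omega)m_3\tau^2+(\tfrac16-\tfrac\omega2)m_4\tau^3+O(\tau^4)\big\}.$$
For the stated $a$, this tends to a nonzero limit $v_\infty$. The limit is $(\frac12-\omega)m_3$ if $\omega\ne\frac12$, and $-m_4/12$ if $\omega=\frac12$. The bounds for (b) give $v=O_p(1)$ and $S_\omega\to I$, so $v^{(1)}\to v_\infty$ in probability.

By Lemmas 4 and 5, $\mathcal P(S_\omega)=\Gamma(A_I,l_z+(v,0),1)+o_p(1)$. Under the law defining this $\Gamma$, the pair $(x^{(1)},t)$ is unconstrained and independent of $x^{(2)}$, and $t\sim N(-z^{(1)}-pv^{(1)},1)$. With $\bar\Phi$ the standard normal survival function, it follows that
$$\mathcal P(S_\omega)=\bar\Phi\big(z^{(1)}+v_\infty/\sqrt2\big)+o_p(1).$$
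The same computation gives $G(z)=\bar\Phi(z^{(1)})$. By (B.2), $z^{(1)}$ is asymptotically standard normal, so the limit of the pivot is not uniform. ∎

### C. Proofs in Section 4

**Proof of Lemma 6.** Let $e_n$ be the supremum, over $|\vartheta|\le r_0$, of the absolute values of the derivatives of $e^{\hat\Lambda}-e^\Lambda$ of orders $0,1,2$. Let $\Delta_k$ be the difference between the second-stage and population moment tensors of order $k$. By (A0), its Hilbert–Schmidt norm satisfies
$$(\mathbb E\|\Delta_k\|^2)^{1/2}\le(\mathbb E|\zeta_1|^{2k}/n_2)^{1/2}\le\sqrt{2/n_2}\,(2M)^kk! .$$
Expanding in power series gives $e_n\le C\sum_{k\ge1}k^2r_0^k\|\Delta_k\|/k!$. Since $2Mr_0\le1/4$, we get $\mathbb Ee_n^2\le C/n$. Put $e_n'=e_n+\epsilon|U|$. By Theorem 1(ii), $\tilde{\mathbb E}e_n'^2\le C/n$.

Suppose that $e_n'\le c$. As $e^\Lambda\ge1$, the first two derivatives of $\hat\Lambda-\Lambda$ are at most $Ce_n$ on $|\vartheta|\le r_0$. In particular, $\nabla^2\hat\Lambda\succeq I/2$ there. Since $\bar\zeta_{(1)}=\nabla\Lambda(\theta)+\epsilon U$, the convex function $\hat\Lambda(\vartheta)-\vartheta^T\bar\zeta_{(1)}$ has gradient of norm at most $Ce_n'$ at $\theta$. Because $|\theta|\le r_0/2$, this function has a unique minimizer $\hat\theta$, and $|\hat\theta-\theta|\le Ce_n'$.

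The third derivatives of $\Lambda$ are bounded, so $\|\hat\Sigma-\Sigma_*\|\le Ce_n'$. Thus $\min\{1,\|\hat\Sigma-\Sigma_*\|\}\le Ce_n'$, and this last bound is trivial when $e_n'>c$. ∎

**Proof of Theorem 4.** For $S=\hat\Sigma$, the quantity in Theorem 2 satisfies
$$D\le\|\Sigma_*-I\|+(1+|u|)\min\{1,\|\hat\Sigma-\Sigma_*\|\}.$$
Lemmas 1 and 6 give $\tilde{\mathbb E}D^2\le C\delta^2$. Apply Theorem 2. ∎

**Proof of Theorem 5.** Put $s=\tau/(2+\tau^2)$. Under $\mathbb P^1_n$, let
$$\zeta^{(1)}=(1-s\zeta^{(2)})/\sqrt n+\varepsilon,$$
where $\zeta^{(2)}$ and $\varepsilon$ are independent standard normal variables. The target is $0$ under $\mathbb P^0$ and $n^{-1/2}$ under $\mathbb P^1_n$. The second coordinates have the same law in both models, before and after selection. So $a=\tau\sqrt{n_1}$ in both.

Given the second coordinates, the two models differ by a Gaussian shift of squared length
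$$\Delta_n^2=n^{-1}\sum_{i\le n}(1-s\zeta_i^{(2)})^2 .$$
After selection, the pilot mean of the second coordinate tends to $\tau$ in probability. Its sample variance is independent of that mean, and tends to $1$. Hence
$$\Delta_n^2\to\Delta^2=1-s\tau+s^2(1+\tau^2/2)=1-\frac{\tau^2}{2(2+\tau^2)}<1 .$$
Under $\tilde{\mathbb P}^0$, the log-likelihood ratio is $\Delta_nN-\Delta_n^2/2$ with $N$ standard normal. The two conditional laws are therefore mutually contiguous, and their total variation distance tends to $2\Phi(\Delta/2)-1$. In particular, $S=S_n\to I$ under both.

For this region, $F_S(z)$ is proportional to $\bar\Phi\big((\tau\sqrt{n_1}-pz^{(2)})/(q\sqrt{S_{22}})\big)$. Since $0\le-(\log\bar\Phi)''\le1$ and $p=q$,
$$S_{11}\le-(\log\ell_0)''(t)\le S_{11}+S_{12}^2/S_{22}\qquad\text{for all }t .$$
Let $-T$ be the mode of $\ell_0$, which is a statistic. Then $\ell_0(t)/\ell_0(-T)$ lies between $\exp\{-(1\pm o_p(1))(t+T)^2/2\}$, uniformly in $t$. As $\ell_b(t)=e^{\sqrt n\,bt}\ell_0(t)$, under either law
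$$\mathcal P(S;0)=\bar\Phi(T)+o_p(1),\qquad\mathcal P(S;n^{-1/2})=\bar\Phi(T-1)+o_p(1).$$

Suppose that the pivot were asymptotically uniform under both laws. Then $T$ would tend to $N(0,1)$ under the first and to $N(1,1)$ under the second. The probabilities of $\{T>1/2\}$ would differ in the limit by $2\Phi(1/2)-1$. This exceeds the limiting total variation distance, a contradiction. ∎

**Proof of Theorem 6.** Rescale $\psi$ so that $\eta=\nabla\psi(0)$ has unit length. We may assume $k=d$. To arrange this, append to $\Psi$ orthonormal linear coordinates on the kernel of $\nabla\Psi(0)$, and replace $K'$ by $K'\times\mathbb R^{d-k}$. Neither the selection event nor the pivot changes.

*Step 1: a tangent region.* By the inverse function theorem, there is a constant $r_1>0$ such that $\Psi$ is a diffeomorphism on $B(0,3r_1)$, with $\|(\nabla\Psi)^{-1}\|\le C$. Moreover, each point at distance $s\le c$ from $\Psi(0)$ has a preimage of norm at most $Cs$.

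Let $y^*$ minimize $\mathcal I$ over $\{|y|\le r_1:\sqrt{n_1}\Psi(y)\in\overline{K'}\}$. By (A.1), $n_1\mathcal I(y^*)\le Ca^2$. As in Lemma 1, $y^*=\nabla\Lambda(\theta)$ with $|\theta|+|y^*|\le Ca/\sqrt n$. Define $u$, $x^*$ and $U$ as before, and put
$$\Xi=\nabla\Psi(y^*),\qquad K_0=\Xi^{-1}\big(K'-\sqrt{n_1}\Psi(y^*)\big).$$
For $x\in K_0$, the curve $s\mapsto\Psi^{-1}(\Psi(y^*)+s\epsilon\Xi x)$ is feasible for small $s\ge0$, and its initial velocity is $\epsilon x$. Hence $u^Tx\ge0$.

So $\theta$ has the properties in Lemma 1 for the convex region $x^*+K_0$. This region satisfies (A1) with a larger constant. All the earlier bounds therefore hold conditionally on $\mathcal E=\{U\in K_0\}$.

*Step 2: comparing the two events.* The actual selection event is $\mathcal E'=\{U'\in K_0\}$, where
$$U'=\sqrt{n_1}\,\Xi^{-1}\{\Psi(\bar\zeta_{(1)})-\Psi(y^*)\}.$$
Let $r_2=\min(r_1,r_0/2)$ and $\Omega=\{\epsilon|U|\le r_2\}$. On $\Omega$ we have $|U'-U|\le C\epsilon|U|^2$. By (2.3), (A.4) and $\delta\le c$, we have $\mathbb P(\Omega^c)\le C\delta\,\mathbb P(\mathcal E)$.

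For $|x|\le r_2/\epsilon+\epsilon$, the vector $\vartheta=\theta+\epsilon x/2$ has norm at most $r_0$. By (2.1), $\mathbb E_\theta e^{x^TU/2}\le e^{5|x|^2/32}$. Changing measure and using (2.2) gives
$$\mathbb P_\theta(|U-x|<\epsilon)=\mathbb E_\theta\big[e^{x^TU/2}\big]\,\mathbb E_\vartheta\big[e^{-x^TU/2};|U-x|<\epsilon\big]\le C\epsilon^de^{-|x|^2/3}.\tag{C.1}$$

Let $\Omega_j=\Omega\cap\{j-1\le|U|<j\}$. On $\mathcal E\triangle\mathcal E'$, exactly one of $g(U)$ and $g(U')$ is nonzero. On $\Omega_j$ we have $|u^T(U'-U)|\le C\delta j^2$, and hence
$$e^{-u^TU}1_{\mathcal E\triangle\mathcal E'}\le e^{C\delta j^2}\operatorname{osc}_{Cj^2\epsilon}(U).$$
Average over $B(U,\epsilon)$ as in (A.3), and use (C.1) and Lemma 3. This gives
$$\mathbb E_\theta\big[e^{-u^TU};(\mathcal E\triangle\mathcal E')\cap\Omega_j\big]\le Cj^{3d+1}e^{C\delta j^2-j^2/4}\,\delta J .$$
The sum over $j\ge1$ is at most $C\delta J$. By (A.2) and (A.4), $\mathbb P(\mathcal E\triangle\mathcal E')\le C\delta\,\mathbb P(\mathcal E)$. The laws of the data given $\mathcal E$ and given $\mathcal E'$ are thus within $C\delta$ in total variation. We may therefore work given $\mathcal E$.

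*Step 3: comparing the pivots.* Let $D$ be as in Theorem 2, with $S=\hat\Sigma$, and put
$$D'=\min\{1,\ D+\delta(1+|U|^2+|Y|^2)\}.$$
Theorem 1(ii) and Lemma 6 give $\tilde{\mathbb E}D'^2\le C\delta^2$.

Suppose that $D'\le c$. Then $\hat K-x^*=LK_0+x_0$, where $L=\nabla\Psi(\bar\zeta_{(1)})^{-1}\Xi$ and $x_0=U-LU'$. Taylor's theorem gives
$$\|L-I\|\le C\epsilon|U|,\qquad|x_0|\le C\epsilon|U|^2,\qquad|\hat\eta-\eta|\le C\epsilon|Y|,\qquad\sqrt n\,|\hat b|\le C\epsilon|Y|^2 .$$
Also $|(L-I)^Tu|\le C\delta|U|$. Each of these five quantities is at most $CD'$.

Apply Lemma 4 with $\hat K$, $\hat\eta$ and $\hat b$, and substitute $Lx+x_0$ for $x$ in (3.1). This gives $\hat{\mathcal P}=\Gamma(A',l',1)$, with
$$\|A'-A_I\|\le CD',\qquad |l'-l_z|\le C(1+|z|)D' .$$
By Lemma 5, $|\hat{\mathcal P}-G(z)|\le C(1+|z|^2)D'$. This bound is trivial when $D'>c$. Cauchy–Schwarz and (B.2) complete the proof. ∎
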